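# THE BEST MATRIX NORM FOR MEDIAN BASED PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median covariance matrix of points $X_1,\dots,X_N\in\mathbb R^n$ is the geometric median of the matrices $X_iX_i^T$. It depends on the choice of a matrix norm. We determine how robust its leading eigenvector can be when a fraction $\varepsilon\ge 1/n$ of spiked Gaussian data is altered. Every rotationally invariant norm fails completely at $\varepsilon=O(\log n/n)$. In contrast, in each large dimension we construct a single norm whose error is $O(\varepsilon\sqrt{\log(1/\varepsilon)})$, with a constant independent of the dimension. We also show that no norm does better.

## 1. Background

Principal component analysis (PCA) starts from the mean of the matrices $X_iX_i^T$, so one bad point can determine its result. Bruce [1] proposed replacing this mean by a geometric median. Because matrices can be normed in many ways, this led him to medians in general Banach spaces. We take up the question behind that proposal: which norm makes PCA robust?

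Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$.

**Definition 1.** Fix a norm on $\mathcal S_n$. A *median covariance matrix*, or simply a *median*, of a probability measure $Q$ on $\mathbb R^n$ is a minimizer of
$$M\mapsto\int\big(\|xx^T-M\|-\|xx^T\|\big)\,dQ(x).$$

For the empirical measure of a data set this is the definition in [1]. Altering $k$ of $N$ points moves that measure by at most $k/N$ in total variation distance, which suggests the following way to measure robustness.

**Definition 2.** A *spiked Gaussian* is a law $N(0,\sigma^2(I+\theta vv^T))$ with $\sigma>0$, $\theta\in[1/2,2]$ and $|v|=1$. Let $\operatorname{err}(M,v)$ be the largest sine of the angle between $v$ and a top eigenvector of $M$. The *bias* $\operatorname{bias}(\varepsilon)$ of a norm is the supremum of $\operatorname{err}(M,v)$ over all spiked Gaussians $P$, all $Q$ with $d_{TV}(P,Q)\le\varepsilon$, and all medians $M$ of $Q$.

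The Euclidean estimate in [1] bounds the movement of the median by $O(Rk/N)$, where $R$ is the radius of the data. The matrices $X_iX_i^T$ have norm of order $n$, so this says little about PCA once $k/N$ exceeds $1/n$.

Later work studied the Frobenius norm median [2, 3] and medians of block covariance matrices [4]. In high dimensional robust statistics, however, the geometric median is a standard example of failure. The Euclidean median has error of order $\varepsilon\sqrt n$ for a Gaussian mean [5, 6], and so do smooth convex losses of the Euclidean distance [7]. Dimension-free bounds for PCA have instead come from outlier removal and semidefinite programming [8, 9]. We show that the median itself can attain such bounds, but only if rotational invariance is given up.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for every $n\ge1/\varepsilon_0$.*

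*(a) There is a norm on $\mathcal S_n$, depending only on $n$, with*
$$\operatorname{bias}(\varepsilon)\le C\varepsilon\sqrt{\log(1/\varepsilon)}\qquad\text{for all }\varepsilon\in[1/n,\varepsilon_0].$$
*Moreover, a sample of $N$ independent points from a spiked Gaussian has the following property with probability at least $1-Ce^{-n}$. Whenever $k$ points are arbitrarily altered and*
$$\varepsilon:=\frac kN+\sqrt{\frac nN}+\frac1n\le\varepsilon_0,$$
*the median covariance matrix $M$ in this norm is unique, and $\operatorname{err}(M,v)\le C\varepsilon\sqrt{\log(1/\varepsilon)}$.*

*(b) Every norm on $\mathcal S_n$ has $\operatorname{bias}(\varepsilon)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$ for all $\varepsilon\in[1/n,\varepsilon_0]$.*

*(c) If $\|UZU^T\|=\|Z\|$ for all orthogonal $U$, then $\operatorname{bias}(\varepsilon)=1$ for all $\varepsilon\ge C\log n/n$.*

Part (c) covers the Frobenius, operator and nuclear norms, and all other Schatten and Ky Fan norms. Part (b) separates medians from unrestricted estimators, since fitting the nearest spiked Gaussian in total variation has bias $O(\varepsilon)$. Part (a) is an existence theorem, and we make no claim about the cost of evaluating its norm.

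The rate $\varepsilon\sqrt{\log(1/\varepsilon)}$ is familiar from filtering algorithms [6] and from statistical query lower bounds [10], and we borrow ideas from both. The new ingredient in (a) is a way to turn a whole sequence of convex optimization steps into one geometric median.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We take $\varepsilon_0$ sufficiently small, so $n$ is large, and we put $L=\log(1/\varepsilon)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\pi_V$ for orthogonal projection onto $V$, and $T_u=I-uu^T$ for a unit vector $u$. The difference between the two largest eigenvalues of $A$ is $\operatorname{gap}(A)$.

We use the standard optimality condition [11]. A matrix $M$ is a median of $Q$ if and only if there is a measurable choice of subgradients $Y(x)$ of the norm at $xx^T-M$ such that
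$$\int Y\,dQ=0.\tag{1}$$

## 2. Rotationally Invariant Norms

We begin with the norms one would try first. Fix an invariant norm, scaled so that $\|e_1e_1^T\|=1$, and set $\gamma=\|e_1e_1^T-e_2e_2^T\|\le2$. Subtracting from $Z$ the matrix obtained by swapping its extreme eigenvalues gives
$$\gamma\,(\lambda_{\max}(Z)-\lambda_{\min}(Z))\le2\|Z\|.\tag{2}$$

A subgradient $Y$ at $Z$ has dual norm at most $1$. Hence $\|Y\|_{op}\le1$, and any two eigenvalues of $Y$ differ by at most $\gamma$. Also $\langle Y,Z\rangle=\|Z\|\ge\langle Y,UZU^T\rangle$ for all orthogonal $U$. By the equality case of the trace inequality [12], $Y$ and $Z$ have a common eigenbasis in which both lists of eigenvalues are nonincreasing.

Let $v=e_1$, $P=N(0,I+vv^T)$ and $m=\lceil9\log n\rceil$. Let $W$ be the span of $e_2,\dots,e_{m+1}$ and $V$ the span of the remaining basis vectors, and write $x=(x_1,x_W,x_V)$. For $0<\varepsilon\le1/4$ and $r\ge0$ put
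$$Q_r=(1-\varepsilon)P+\varepsilon\cdot\operatorname{Unif}\{x\in W:|x|^2=r\}.$$
This measure is invariant under $O(1)\times O(W)\times O(V)$. Averaging over this group shows that it has a median of the form
$$M=\mu I+t\,vv^T+t'\pi_W.\tag{3}$$
If $\operatorname{err}(M,v)<1$, then $t>\max(t',0)$. Our first lemma shows that in this case the outliers must pull almost equally in all directions.

**Lemma 1.** *Let (3) be a median of $Q_r$ with $t>\max(t',0)$. Then there are a subgradient $Y$ at $re_2e_2^T-M$ and a number $\beta\in[-1,1]$ with*
$$\|Y-\beta I\|_*\le\eta\gamma,\qquad \eta=\frac{Cm}{\varepsilon n}.$$

*Proof.* By averaging, we may assume that the selection in (1) satisfies $Y(Ux)=UY(x)U^T$ for all $U$ in the group. Then $Y(x)$ acts as a scalar $\beta(x)$ on $V\cap x^\perp$. Write $Y-\beta I=Y_+-Y_-$ for the decomposition into positive and negative parts, so that $\|Y_\pm\|_{op}\le\gamma$. Taking the trace of (1) over $V$ gives
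$$\Big|\int\beta\,dQ_r\Big|\le C\gamma/n.\tag{4}$$

Put $\Delta=tvv^T+t'\pi_W$ and $Z_x=xx^T-\Delta$. Since $Z_x$ vanishes on $V\cap x^\perp$, the ordering of eigenvalues shows that $Y_+$ vanishes on the negative eigenspaces of $Z_x$.

Suppose $x_1,x_W,x_V$ are all nonzero. A unit eigenvector $\xi$ of $Z_x$ with eigenvalue $\lambda$ satisfies
$$(\lambda I+\Delta)\xi=\langle x,\xi\rangle x.\tag{5}$$
If $\lambda\ge0$, comparing the first component with the $V$ component gives $|\xi_1|\le|x_1|/|x_V|$. The vector $v$ lies in the three dimensional invariant subspace spanned by $v,x_W,x_V$. Hence $v^TY_+v\le3\gamma x_1^2/|x_V|^2$, which has $P$-mean at most $C\gamma/n$. For $x\in W$ we have $Z_xv=-tv$, so $Y_+v=0$. Now (1) and (4) yield
$$\int v^TY_-v\,dQ_r\le C\gamma/n.\tag{6}$$

Again suppose all three components of $x$ are nonzero, and let $\lambda$ be the smallest eigenvalue of $Z_x$. Since $Z_x+tI$ is positive definite, $\lambda>-t$. Testing on vectors orthogonal to $x$ in $\operatorname{span}(v,x_W)$ and in $\operatorname{span}(v,x_V)$ gives $\lambda<-\max(t',0)$.

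By (5), this eigenvalue is simple, and we may choose its eigenvector with $\langle x,\xi\rangle>0$. The signs in (5) then give
$$0<\langle x,\xi\rangle=|x_1||\xi_1|-|x_W||\xi_W|-|x_V||\xi_V|.$$
If $|x_1|\le\min(|x_W|,|x_V|)$, it follows that $\xi_1^2\ge1/2$. As $\xi$ is also a bottom eigenvector of $Y$, we get $\|Y_-\|_{op}\le2v^TY_-v$. The remaining points have probability at most $3/n$, because
$$\mathbb E\,e^{(x_1^2-|x_W|^2)/8}=\sqrt2\,(5/4)^{-m/2}\le\sqrt2/n$$
and $\dim V\ge m$. Therefore $\int\|Y_-\|_{op}\,dP\le C\gamma/n$.

Finally take the trace of (1) over $W$. By (4) and the last bound, at the point $x=\sqrt r\,e_2$ we have
$$\operatorname{tr}\pi_W(Y-\beta I)\le Cm\gamma/(\varepsilon n).$$
At this point $v$ spans the bottom eigenspace of $Z_x$, so (6) gives $\|Y_-\|_{op}\le C\gamma/(\varepsilon n)$. Since $Y-\beta I$ vanishes on $V$ and $Y_+v=0$,
$$\|Y-\beta I\|_*\le\operatorname{tr}\pi_W(Y-\beta I)+2(m+1)\|Y_-\|_{op}\le\frac{Cm\gamma}{\varepsilon n}.\qquad\square$$

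A matrix close to a scalar cannot be a subgradient at a nonzero matrix of trace zero. So we choose the radius of the outliers to make the trace nearly vanish.

**Theorem 2.** *If $\varepsilon=C_0m/n$ with $C_0$ a large absolute constant, then some $Q_r$ has a median with a top eigenvector orthogonal to $v$. In particular, Theorem 1(c) holds.*

*Proof.* Choose $C_0$ so that $\eta\le1/100$, and suppose the conclusion fails. Then Lemma 1 applies to every median of the form (3), for every $r$.

These medians form nonempty compact convex sets whose graph over $r$ is closed. They are bounded uniformly in $r$, since the objective is at least $(1-2\varepsilon)\|M\|-2\int|x|^2dP$ and vanishes at $0$. Kakutani's fixed point theorem on an interval gives an $r$ and such a median $M$ with $r=\max(\operatorname{tr}M,0)$. Put $Z=re_2e_2^T-M$, which is nonzero because $t>0$. We claim that
$$|\operatorname{tr}Z|\le2\eta\gamma\|Z\|_{op}.\tag{7}$$

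If $\operatorname{tr}M\ge0$, the left side is zero. Otherwise $Z=-M$. Apply Lemma 1 to medians of $Q_{r'}$ and let $r'\to\infty$. We obtain a subgradient $Y_\infty$ at $e_2e_2^T$ with $\|Y_\infty-\beta I\|_*\le\eta\gamma$. Here $\beta\ge1/2$, since $e_2^TY_\infty e_2=1$. Rotating $Y_\infty$ shows that for every $x$,
$$\|xx^T-M\|-\|xx^T\|\ge\tfrac12|\operatorname{tr}M|-\eta\gamma\|M\|_{op}.$$
The left side has nonpositive $Q_r$-integral, which proves (7).

Lemma 1 and (7) give $\|Z\|=\langle Y,Z\rangle\le3\eta\gamma\|Z\|_{op}$. On the other hand, (7) and (2) give
$$\|Z\|_{op}\le2(\lambda_{\max}(Z)-\lambda_{\min}(Z))\le4\|Z\|/\gamma.$$
Thus $\|Z\|\le12\eta\|Z\|$, a contradiction. $\square$

## 3. Banach Spaces of Matrices

We now allow an arbitrary norm, and first ask what limits remain. Whatever the norm, (1) consists of fewer than $n^2$ linear conditions on $Q$. We will tilt the spike while preserving all of them exactly. The moment matching step is due to Diakonikolas, Kane and Stewart [10, Proposition 5.2], and we derive the version we need.

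**Theorem 3.** *Every norm satisfies the lower bound in Theorem 1(b).*

*Proof.* Let $M$ be a median of $P=N(0,I+e_1e_1^T)$, with $Y$ as in (1). Put $\alpha=c_1\varepsilon\sqrt L$, where $c_1$ is a small constant. For a unit vector $w\perp e_1$, let $v_w=e_1\cos\alpha+w\sin\alpha$ and $P_w=N(0,I+v_wv_w^T)$. Taylor expansion in $L^1(P)$ gives
$$\frac{dP_w}{dP}=e^{(\langle x,v_w\rangle^2-x_1^2)/4}=1+\frac\alpha2x_1\langle x,w\rangle+O(\alpha^2).$$

Let $y$ be a standard normal variable with density $\phi$. Write $\bar y=y\mathbf 1_{\{|y|\le\alpha^{-1/8}\}}$ and $T=\frac12\sqrt{\log(1/\alpha)}$. Let $p$ be the polynomial of degree at most $35$ with
$$\int_{-1}^1p(s)s^j\,ds=T^{-j}\,\mathbb E\,\bar yy^j,\qquad0\le j\le35.$$
The right side vanishes for $j=0$, so $|p|\le C/T$ on $[-1,1]$. The function
$$b(y)=\bar y-\frac{p(y/T)}{T\phi(y)}\mathbf 1_{\{|y|\le T\}}$$
is orthogonal to all polynomials of degree at most $35$. It also satisfies $|b|\le C\alpha^{-1/8}$ and $\mathbb E|b(y)-\bar y|\le C/T$.

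Set $h_w(x)=\frac\alpha2\bar x_1\,b(\langle x,w\rangle)$. Then $|h_w|\le1/2$, and for small $c_1$,
$$\|1+h_w-dP_w/dP\|_{L^1(P)}\le C\alpha^2+C\alpha/T\le\varepsilon.\tag{8}$$

Expanding $b$ in Hermite polynomials gives $|\int h_wh_{w'}dP|\le|\langle w,w'\rangle|^{36}$. For independent uniform $w,w'$ we have $\mathbb E\langle w,w'\rangle^{72}\le Cn^{-36}$. So the operator $\mathbb E_w\,h_w\otimes h_w$ on $L^2(P)$ has Hilbert–Schmidt norm at most $Cn^{-18}$. Consequently
$$\mathbb E_w\Big|\int h_wf\,dP\Big|\le Cn^{-9}\|f\|_{L^2(P)}.\tag{9}$$

The constant function and the entries of $Y$ span a subspace of $L^1(P)$ of dimension at most $n^2$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $(f_j)$ for which there are functions $g_j$ with
$$\|f_j\|_1=\|g_j\|_\infty=1,\qquad\int f_ig_j\,dP=\delta_{ij}.$$
Let $S=\{\max_j|f_j|\le n^4\}$, so that $P(S^c)\le n^{-2}$. By (9), we can choose $w$ such that the numbers $a_j=\int_Sh_wf_j\,dP$ satisfy $\sum|a_j|\le Cn^{-3}$. Define
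$$dQ=\Big(1+h_w\mathbf 1_S-\sum_ja_jg_j\Big)dP.$$

This density is positive, and every $f_j$ has the same integral under $Q$ as under $P$. Thus $Q$ is a probability measure, and by (1) it also has median $M$. By (8), $d_{TV}(Q,P_w)\le\varepsilon$. A top eigenvector of $M$ makes an angle of at least $\alpha/2$ with one of $e_1$ and $v_w$. $\square$

To build a norm that attains this bound, we split $\mathcal S_n$ into three parts. The component of $xx^T-M$ in the first part will identify the data point. The second part will hold the answer, and the third will hold auxiliary parameters. The next lemma is a form of the restricted isometry property from low rank matrix recovery [13].

**Lemma 2.** *There is an orthogonal decomposition $\mathcal S_n=F\oplus G\oplus H$ with $\dim H\ge n^2/6$ and the following properties.*

*(i) If $M\perp F$, then $\|M\|_{op}\le\|M\|_*/100$.*

*(ii) For each unit vector $u$ and each $b\in\mathbb R^n$ there is $W=W_F(u,b)\in F$ with*
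$$Wu=b,\qquad\|T_uWT_u\|_{op}\le|b|/40.$$
*It is continuous in $(u,b)$ and unchanged when both signs are reversed. There is also $W_G(u,b)\in G$ with these properties.*

*Proof.* Choose a uniformly random decomposition with $\dim F=\dim G=\lfloor\frac13\dim\mathcal S_n\rfloor$, and let $p=\dim F/\dim\mathcal S_n$. By concentration for random projections [14, Section 5.3] and polarization, fixed unit vectors $u,w$ satisfy
$$|\langle p^{-1}\pi_F(uu^T)-uu^T,ww^T\rangle|\le1/400$$
except with probability $Ce^{-cn^2}$. Take a union bound over pairs from a $1/4$-net of size $9^n$. The expression is quadratic in each vector, so passing to all unit vectors costs a factor of $4$. By the spectral theorem, with positive probability
$$\|p^{-1}\pi_FM-M\|_{op}\le\|M\|_*/100\qquad\text{for all }M,$$
and likewise for $G$. This proves (i).

For (ii), try $W=p^{-1}\pi_F(uz^T+zu^T)$. The map $z\mapsto Wu$ is within $1/50$ in operator norm of $z\mapsto z+\langle u,z\rangle u$. So $Wu=b$ has a unique solution $z$, which is continuous in $(u,b)$ and satisfies $|z|\le\frac{50}{49}|b|$. Finally, $\|T_uWT_u\|_{op}\le|z|/50$. $\square$

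We next describe the losses that a norm can imitate. For $y\in\mathcal S_n$ and $t\ge0$ put
$$\psi_0(y)=\sqrt{(1-\operatorname{tr}y)^2+\|y\|_F^2},\qquad g(t)=\frac{1-t}{\sqrt{(1-t)^2+t^2}}.$$
The function $\psi_0$ is Lipschitz and has positive definite Hessian. Also $g(1)=0$, $-1/\sqrt2\le g\le1$, and $g'(t)=-t((1-t)^2+t^2)^{-3/2}$.

Let $D\subset\mathbb R^d$ be a compact convex set with nonempty interior. Call a smooth function $\ell(y,a)$ on $\mathcal S_n\times\mathbb R^d$ *admissible* if it is independent of $y$ for $\|y\|_F\ge4$ and the following hold on $\mathcal S_n\times D$:

- the function $\psi(y,a)=\psi_0(y)+\ell(y,a)$ has positive definite Hessian;
- $|\ell|+|\langle\nabla_y\ell,y\rangle|+|\nabla_a\ell|\operatorname{diam}D\le1/n$.

**Theorem 4.** *Let $\ell$ be admissible, and let $\Phi:\mathbb R^d\to F^\perp$ be an injective affine map whose image misses $0$. Then there is a norm on $\mathcal S_n$ with the following property. Suppose that $Q$ is not concentrated at $0$, that*
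$$\Big\|\int_{x\ne0}\frac{xx^T}{|x|^2}\,dQ\Big\|_{op}\le\frac1{100},\tag{10}$$
*and that*
$$J(s,a)=\int\big(s\,\psi(xx^T/s,a)-\sqrt2|x|^2\big)\,dQ$$
*has a local minimum at $(s,a)\in(0,\infty)\times\operatorname{int}D$. Then $s\Phi(a)$ is the unique median of $Q$.*

*Proof.* Let $\mathcal K=\{s\Phi(a):s>0,\ a\in D\}$, and let $E\subset F^\perp$ be its span. The norm will be a sum of two seminorms. The first reproduces the loss on $\mathcal K$, and the second confines the median to $E$.

*The first seminorm.* Define $\Psi(y,s\Phi(a))=s\psi(y/s,a)$. This is the perspective of $\psi$, so it is convex and positively homogeneous on $\mathcal S_n\times\mathcal K$. For fixed $y\ne0$ it is strictly convex in its second argument.

Let $(p,q)\in\mathcal S_n\times E$ be its gradient at a base point $(x_0x_0^T,s_0\Phi(a_0))$. Then
$$x^Tpx+\langle q,M\rangle\le\Psi(xx^T,M)\qquad(M\in\mathcal K),\tag{11}$$
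with equality at the base point. Differentiating and using admissibility gives
$$|\langle q,\Phi(a)\rangle-g(|x_0|^2/s_0)|\le1/n\qquad(a\in D).$$
Since also $p=\nabla_y\psi$ is bounded, there is $R\ge1$ with $\|p\|_{op}+\|q\|_{op}\le R$ at all base points. For $M=s\Phi(a)\in\mathcal K$ we obtain as well
$$-\langle q,M\rangle\le0.9s\le\Psi(xx^T,M)+|x|^2.\tag{12}$$

Choose a unit vector $u$ parallel to $x_0$, arbitrarily if $x_0=0$. Set
$$W=W_F\big(u,(10RI+p+q)u\big),\qquad Y=W-q.$$
Then $\|T_uWT_u\|_{op}\le R$. The matrix $10RI+p-Y$ annihilates $u$ and is positive on $u^\perp$. Moreover,
$$W=10Ruu^T+(p+q)-T_u(p+q)T_u+T_uWT_u,$$
so $Y\succeq-4RI$.

As $W\perp E$, we have $\langle Y,xx^T-M\rangle=x^TYx+\langle q,M\rangle$ for $M\in\mathcal K$. Using (11) for the upper bound and (12) for the lower bound, we get
$$|\langle Y,xx^T-M\rangle|\le10R|x|^2+\Psi(xx^T,M),$$
with equality at the base point. Let $\|Z\|_0=\sup|\langle Y,Z\rangle|$, where the supremum runs over all base points. The matrices $Y$ are bounded, so $\|Z\|_0\le R'\|Z\|_*$ for some $R'$. We have shown that
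$$\|xx^T-M\|_0=10R|x|^2+\Psi(xx^T,M)\qquad(M\in\mathcal K).\tag{13}$$

*The second seminorm.* Let $\|Z\|_1=\min_{A\in E}\|Z-A\|_*$. Write any matrix as $M=M_1+M_2$ with $M_1\in E$ and $\|M_2\|_*=\|M\|_1$.

Let $x\ne0$, $u=x/|x|$ and $M'\in M+E$. Then $\|M'\|_*\ge\|M_2\|_*$, and Lemma 2(i) gives $\|M'-M_2\|_{op}\le\|M'\|_*/50$. Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\begin{aligned}\|xx^T-M'\|_*&\ge|x|^2-u^TM'u+\|T_uM'T_u\|_*\\&\ge|x|^2+\|M'\|_*-3|M'u|\\&\ge|x|^2+0.9\|M_2\|_*-3|M_2u|.\end{aligned}$$
In particular, $\|xx^T-M\|_1=|x|^2$ for $M\in E$. For $x=0$, the resulting lower bound on $\|xx^T-M\|_1$ holds with $u=0$. By (10), $\int|M_2u|\,dQ\le\|M_2\|_F/10$. Hence
$$\int\big(\|xx^T-M\|_1-|x|^2\big)\,dQ\ge\tfrac12\|M_2\|_*.\tag{14}$$

*The norm.* Put $\|Z\|=\|Z\|_0+3R'\|Z\|_1$. If $\|Z\|=0$, then $Z\in E$, and (13) together with strict convexity forces $Z=0$. So this is a norm.

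By (14), replacing $M$ by $M_1$ lowers the objective in Definition 1 by at least $R'\|M_2\|_*/2$. Thus every median lies in $E$. On $\mathcal K$ the objective equals $J$ plus a constant, and it is strictly convex there. A local minimum in the interior of $\mathcal K$ is therefore the unique minimum on $E$. $\square$

Admissible losses are small, but multiplying a loss by a small constant does not change its minimizer in $a$. This lets one admissible loss carry out several optimization steps in succession. Let $\mathbb B=\{x:|x|^2\le6n\}$.

**Definition 3.** A *convex procedure* consists of compact convex sets $C_j\subset\mathbb R^{d_j}$ and continuous functions
$$\ell_j:\mathbb B\times C_1\times\dots\times C_{j-1}\times\mathbb R^{d_j}\to\mathbb R,\qquad1\le j\le r,$$
each even in its first argument and convex in its last. A *run* on a probability measure $Q$ on $\mathbb B$ is a point $a=(a_1,\dots,a_r)$ such that each $a_j$ minimizes $\int\ell_j(x,a_1,\dots,a_{j-1},\cdot)\,dQ$ over $C_j$.

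Fix a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $y\in\mathcal S_n$ with top unit eigenvector $u$, put
$$\mathbf x(y)=\pm\sqrt{n\,\chi(\|y\|_F)\operatorname{gap}(y)}\;u\in\mathbb B.$$
This is continuous up to sign. Let $Q[s]$ be the symmetrized law of $\mathbf x(xx^T/s)$ under $Q$. On $\{|x|^2\le2s\}$ this map is just multiplication by $\pm\sqrt{n/s}$.

**Lemma 3.** *Given a convex procedure, let $D=\prod D_j$, where $D_j$ is a closed ball containing $C_j$ in its interior. There are admissible functions $\ell^{(1)},\ell^{(2)},\dots$ with the following property. Suppose $a^{(i)}$ minimizes $\int\ell^{(i)}(xx^T/s_i,\cdot)\,dQ_i$ over $D$. If $a^{(i)}\to a$ and $Q_i[s_i]\to Q'$ weakly along a subsequence, then $a$ is a run on $Q'$.*

*Proof.* Extend $\ell_j$ to all values of the earlier variables by projecting them onto their sets. Add a multiple of $\operatorname{dist}(a_j,C_j)$, with coefficient exceeding the Lipschitz constant of $\ell_j$ in $a_j$ on $D_j$. Minimizing over $D_j$ is now the same as minimizing the original loss over $C_j$.

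Substitute $x=\mathbf x(y)$, mollify in $(y,a_1,\dots,a_j)$ at scale $1/i$, and add $|a_j|^2/i$. The resulting functions $\ell_j^{(i)}$ are smooth, strongly convex in $a_j$, and independent of $y$ for $\|y\|_F\ge4$. They converge uniformly on $\mathcal S_n\times D$ to the penalized losses.

Put $\ell^{(i)}=\sum_jw_j\ell_j^{(i)}$, choosing the positive weights in order. Suppose $\psi_0+\sum_{l<j}w_l\ell_l^{(i)}$ has positive definite Hessian in its variables on the compact set where $\|y\|_F\le5$ and $a\in D$. Adding $w_j\ell_j^{(i)}$ changes that block by $O(w_j)$. It also adds off-diagonal blocks of size $O(w_j)$ and a new diagonal block bounded below by $2w_j/i$. Here the implied constants do not depend on $w_j$. By the Schur complement criterion, the enlarged Hessian is positive definite for small $w_j$.

For $\|y\|_F>5$ the final Hessian is block diagonal, with the same $a$ block as at $\|y\|_F=5$. Thus small weights make $\ell^{(i)}$ admissible.

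We may also require $\sum_{l>j}w_l\sup|\ell_l^{(i)}|\le w_j/i$ for every $j$. With the earlier coordinates fixed, $a_j^{(i)}$ then minimizes the integral of $\ell_j^{(i)}$ over $D_j$ up to an error $2/i$. Passing to the limit proves the claim. $\square$

## 4. Applications to PCA

It remains to find a convex procedure for robust PCA whose parameters fit inside $H$. We combine two known ideas: filtering through a semidefinite program [6, 15], and improving a rough principal component by estimating a mean [9]. To save parameters we work in blocks of coordinates.

We first record what the data must satisfy. Let $\Sigma=I+\theta vv^T$ with $\theta\in[1/2,2]$, and let $K\ge1$ be the absolute constant supplied by Lemma 6 in the Appendix.

**Definition 4.** A probability measure $Q$ on $\mathbb B$ is *$(\varepsilon,\Sigma)$-regular* if there is a measure $\nu\le Q$ of mass at least $1-K\varepsilon$ such that, for all unit vectors $z$ and all $\delta\in[\varepsilon,1/2]$,
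$$\Big\|\int xx^Td\nu-\Sigma\Big\|_{op}\le K\varepsilon L,\tag{15}$$
$$\int\big(\langle x,z\rangle^2-K\log(1/\delta)\big)_+d\nu\le K\delta\log(1/\delta),\tag{16}$$
$$\Big|\int x\sin\langle x,z\rangle\,d\nu-e^{-z^T\Sigma z/2}\Sigma z\Big|+\Big|\int\cos\langle x,z\rangle\,d\nu-e^{-z^T\Sigma z/2}\Big|\le K\varepsilon\sqrt L.\tag{17}$$

By Jensen's inequality, (16) also holds with $x^TBx$ in place of $\langle x,z\rangle^2$ whenever $B\succeq0$ and $\operatorname{tr}B\le1$. Taking $\delta=\varepsilon$, we obtain for such $B$ and for $0\le f\le1$,
$$\nu\{x^TBx>2KL\}\le\varepsilon,\qquad\int f\langle x,z\rangle^2d\nu\le KL\Big(\varepsilon+\int f\,d\nu\Big).\tag{18}$$

The procedure uses the following fixed objects.

- The concave function $h$ has $h(0)=0$, with $h'=1$ on $(-\infty,1]$, $h'(t)=2-t$ on $[1,2]$, and $h'=0$ afterwards. For $t\ge0$ we have $th'(t)\le h(t)\le\min(t,2)$.
- The convex function $\Lambda$ vanishes for $t\le0$ and has $\Lambda'(t)=e^{-1/(4Kt)}$ for $t>0$.
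- The Lipschitz function $\varphi$ on $\mathbb R$ satisfies $\varphi(e^{-s/2})=(s-1)e^{-s/2}$ for $1\le s\le3$.
- For a unit vector $z$, let $J_z:\mathbb R^n\to\mathbb R^{2n-1}$ be convolution with $z$. It is injective, since a product of nonzero polynomials is nonzero. Thus $U_z=J_z(J_z^TJ_z)^{-1/2}$ is an isometry that is continuous and odd in $z$. Its only purpose is to absorb the sign ambiguity of eigenvectors.

**The refinement step.** The inputs are a number $\kappa\in\{1,3\}$ and a symmetric matrix $A$ that depends continuously on earlier parameters. Let $z$ be a top unit eigenvector of $A$, and let $T=T_z$.

Split the coordinates into $200$ nearly equal blocks. For each block $j$, choose $B_j\succeq0$ supported on that block, with $\operatorname{tr}B_j\le1$, to minimize
$$\kappa\operatorname{tr}(TB_j)+\Lambda(\operatorname{tr}B_j)-\int h(x^TTB_jTx)\,dQ.\tag{19}$$
Put $\omega(x)=\prod_jh'(x^TTB_jTx)$. By minimizing a squared loss over a sufficiently large ball, compute
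$$\xi=\int\omega(x)\sin\langle x,z\rangle\,U_zTx\,dQ,\qquad\zeta=\int\cos\langle x,z\rangle\,dQ.$$
The output is $\operatorname{gap}(A)\rho\rho^T$, where $\rho=U_z^T\xi+\varphi(\zeta)z$.

We multiply all losses in this step by $\operatorname{gap}(A)$. This does not change their minimizers when the gap is positive. The losses and the output are unchanged by $z\mapsto-z$ and tend to zero with the gap, so they are continuous.

**Lemma 4.** *Let $Q$ be $(\varepsilon,\Sigma)$-regular with $\varepsilon\le\varepsilon_0$, and let $\operatorname{gap}(A)>0$. Then*
$$\big|\rho-e^{-z^T\Sigma z/2}\theta\langle v,z\rangle v\big|\le\begin{cases}C\sqrt\varepsilon&\text{if }\kappa=3,\\ C\varepsilon\sqrt L&\text{if }\kappa=1\text{ and }|Tv|^2\le\varepsilon L.\end{cases}$$

*Proof.* In both cases $T\preceq T\Sigma T\preceq\kappa T+2\varepsilon LI$. Fix a block, and write $B=B_j$ and $t=\operatorname{tr}B$. If $t>0$, shrinking $B$ cannot improve (19). Together with (15), this gives
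$$t\Lambda'(t)\le\int h(x^TTBTx)\,dQ-\kappa\operatorname{tr}(TB)\le C\varepsilon Lt+C\varepsilon.$$
Hence $\Lambda'(t)\le C\varepsilon L$ if $t\ge1/(4KL)$. For smaller $t$ we have $\Lambda'(t)\le\varepsilon$ directly. In either case $\Lambda'(t)<\sqrt\varepsilon$, so $t<1/(2KL)$. By (18),
$$\int(1-\omega)\,d\nu\le200\varepsilon.\tag{20}$$

Since $t<1$, we may also vary $B$ in the direction $ww^T$, for any unit vector $w$ in the block. This gives
$$\int\omega\langle Tx,w\rangle^2dQ\le\kappa|Tw|^2+C\varepsilon L.$$
By (15), (18) and (20), the same integral against $\nu$ is at least $|Tw|^2-C\varepsilon L$. Subtract these bounds, and split an arbitrary vector into its $200$ blocks. We find that for every unit vector $w\in\mathbb R^n$,
$$\int\omega\langle Tx,w\rangle^2d(Q-\nu)\le C(\kappa-1+\varepsilon L).$$

By Cauchy–Schwarz, $Q-\nu$ contributes at most $C\sqrt{\varepsilon(\kappa-1+\varepsilon L)}$ to $U_z^T\xi$. By (18) and (20), removing $\omega$ from the integral against $\nu$ costs at most $C\varepsilon\sqrt L$. Now (17) shows that, up to the stated error, $\rho$ equals
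$$e^{-z^T\Sigma z/2}\big(T\Sigma z+(z^T\Sigma z-1)z\big)=e^{-z^T\Sigma z/2}(\Sigma-I)z.\qquad\square$$

A rough start followed by two rounds of refinement now gives the required accuracy, without knowledge of $\varepsilon$ or $\theta$.

**Lemma 5.** *There is a convex procedure depending only on $n$ with the following properties. Its last variable $a_r$ lies in $G$, and its other variables have total dimension at most $n^2/10$. For $\varepsilon\le\varepsilon_0$, every run on an $(\varepsilon,\Sigma)$-regular measure satisfies*
$$\operatorname{gap}(a_r)>c,\qquad\operatorname{err}(a_r,v)<C\varepsilon\sqrt L.\tag{21}$$

*Proof.* Fix a constant $\delta_0<1/2$ with $K\delta_0\log(1/\delta_0)\le10^{-3}$, and put $\tau=K\log(1/\delta_0)$. Split the coordinates into ten nearly equal blocks. On block $j$, choose $A_j\succeq0$ of trace $1$ to maximize $\int\tau h(x^TA_jx/\tau)\,dQ$. By (15) and (16), this objective is uniformly within $0.002$ of $1+\theta v^TA_jv$.

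Some block carries at least a tenth of $|v|^2$. Let $\bar v$ be the normalized restriction of $v$ to this block. Comparison with $\bar v\bar v^T$ gives $\bar v^TA_j\bar v\ge0.9$. Hence $\operatorname{gap}(A_j)\ge0.8$, and the top eigenvector $z$ of $A_j$ satisfies $\langle z,v\rangle^2\ge0.08$.

Refine each of the ten matrices $A_j$ with $\kappa=3$, and let $\Pi_1$ be the sum of the outputs. By Lemma 4,
$$\|\Pi_1-\lambda vv^T\|_{op}\le C\sqrt\varepsilon\qquad\text{for some }\lambda\ge c.$$
By the Weyl and Davis–Kahan inequalities [14, Section 4.5], $\operatorname{gap}(\Pi_1)\ge c$ and $\operatorname{err}(\Pi_1,v)^2\le C\varepsilon\le\varepsilon L$.

Next refine $\Pi_1$ with $\kappa=1$, obtaining $\Pi_2$. Lemma 4 gives $\operatorname{gap}(\Pi_2)\ge c$ and $\operatorname{err}(\Pi_2,v)\le C\varepsilon\sqrt L$. Let $u$ be the top eigenvector of $\Pi_2$. The last step minimizes
$$\|a_r-\operatorname{gap}(\Pi_2)W_G(u,u)\|_F^2$$
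over a sufficiently large ball in $G$. Then (21) follows from Lemma 2(ii).

The first step uses $n^2/20+O(n)$ parameters, and each of the eleven refinements uses $n^2/400+O(n)$. The total is below $n^2/10$. $\square$

We can now assemble the norm.

*Proof of Theorem 1(a).* Apply Lemma 3 to the procedure of Lemma 5. We claim that some $\ell=\ell^{(i)}$ has the following property:

> If $Q[s]$ is $(\varepsilon,\Sigma)$-regular with $\varepsilon\in[1/n,\varepsilon_0]$, then every minimizer $a$ of $\int\ell(xx^T/s,\cdot)\,dQ$ over $D$ lies in $\operatorname{int}D$ and satisfies (21).

Otherwise, choose a counterexample for each $i$. By compactness, pass to a subsequence along which $a,\varepsilon,\theta,v,Q[s]$ and the measures $\nu$ all converge. The conditions in Definition 4 survive the limit. By Lemma 3, the limit of the minimizers is a run on a regular measure. It therefore lies in $\operatorname{int}D$ and satisfies (21). These are open conditions, which is a contradiction.

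Since $\dim H\ge n^2/6$, there is an injective linear map $\iota$ into $H$ with $\|\iota(1,a_1,\dots,a_{r-1})\|_{op}\le1/n$ on $D$. Set
$$\Phi(a)=a_r+\iota(1,a_1,\dots,a_{r-1}),$$
and take the norm given by Theorem 4. It depends only on $n$.

Dilating the data only rescales the median, so assume $\sigma=1$. Let $Q$ be the contaminated law, or the empirical measure of the altered sample on the event in Lemma 6. That lemma gives (10), together with
$$\Big|\int g(|x|^2/n)\,dQ\Big|\le C\varepsilon,\qquad Q\{n/2\le|x|^2\le3n/2\}\ge\tfrac12.\tag{22}$$

Let $(s,a)$ minimize $J$ on $[n/2,2n]\times D$. Admissibility gives
$$\Big|\partial_sJ-\int g(|x|^2/s)\,dQ\Big|\le1/n.$$
The function $g$ is decreasing, with $g'\le-c$ on $[1/4,3]$. By (22), $\partial_sJ$ therefore has the sign of $s-n$ whenever $|s/n-1|>C\varepsilon$. Hence $|s/n-1|\le C\varepsilon\le\varepsilon\sqrt L$.

By Lemma 6, $Q[s]$ is regular. So $a$ lies in $\operatorname{int}D$ and satisfies (21). Theorem 4 now shows that $s\Phi(a)$ is the unique median. Since $\|\Phi(a)-a_r\|_{op}\le1/n$, the Davis–Kahan inequality gives
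$$\operatorname{err}(s\Phi(a),v)\le C\varepsilon\sqrt L+C/n\le C\varepsilon\sqrt L.\qquad\square$$

## 5. Appendix

Here we verify that contaminated Gaussian data has the properties used in Section 4. We need only standard concentration inequalities [14].

**Lemma 6.** *There is an absolute constant $K$ for which the following holds. Let $P$ be either $N(0,\Sigma)$, with $\varepsilon_1=1/n$, or the empirical measure of $N$ independent points from this law, with $\varepsilon_1=\sqrt{n/N}+1/n$. In the second case exclude an event of probability at most $Ce^{-n}$.*

*If $\varepsilon_1\le\varepsilon\le\varepsilon_0$ and $d_{TV}(P,Q)\le\varepsilon$, then $Q$ satisfies (10) and (22). Moreover, $Q[s]$ is $(\varepsilon,\Sigma)$-regular whenever $|s/n-1|\le\varepsilon\sqrt L$.*

*Proof.* We first show that (15)–(17) hold for $\nu=P$ and $\varepsilon=\varepsilon_1$, with an absolute constant in place of $K$. They then hold for all larger $\varepsilon\le\varepsilon_0$. For the Gaussian itself, the left sides of (15) and (17) vanish, and (16) is a tail bound. So consider a sample.

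Covariance estimation gives (15), with the stronger bound $C\varepsilon_1$.

A standard Gaussian $j\times n$ matrix has operator norm at most $\sqrt j+\sqrt n+t$, except with probability $e^{-t^2/2}$. Take $t^2=4j\log(eN/j)$ and a union bound over all subsets of each size $j\ge n$. Outside an event of probability $2e^{-n}$, every such subset $S$ satisfies
$$\sum_{i\in S}\langle X_i,z\rangle^2\le Cj\log(eN/j)\qquad\text{for all unit }z.$$
Take $j=\lceil\delta N\rceil\ge n$. Then fewer than $j$ of the numbers $\langle X_i,z\rangle^2$ exceed a suitable multiple of $\log(1/\delta)$, and their sum is at most $C\delta N\log(1/\delta)$. This proves (16).

The one dimensional projections of the integrands in (17) are subgaussian with absolute constants. By (15), their integrals are $C$-Lipschitz in $z$. Use an $\varepsilon_1$-net for $z$ and a $1/2$-net for the projection. The deviation is then at most $C\sqrt{n\log(1/\varepsilon_1)/N}+C\varepsilon_1$, which proves (17).

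Next, $|g(t)-(1-t)|\le C(t-1)^2$. Under the Gaussian law, $|x|^2/n$ has mean $1+O(1/n)$ and variance $O(1/n)$. By Chebyshev's inequality, followed by Hoeffding's inequality in the sample case,
$$\Big|\int g(|x|^2/n)\,dP\Big|+P\big\{\big||x|^2/n-1\big|>1/2\big\}\le C\varepsilon_1.$$
As $g$ is bounded, (22) follows. The left side of (10) is at most $C/n+C\varepsilon\le1/100$.

Finally, restrict $\min(P,Q)$ to $\{|x|^2\le3n/2\}$. This removes mass at most $C\varepsilon$ from $P$. By (18) for $P$ and Cauchy–Schwarz, it changes the integral in (15) by at most $C\varepsilon L$, and those in (17) by at most $C\varepsilon\sqrt L$.

Dilate the restricted measure by $\sqrt{n/s}$ and symmetrize it to obtain $\nu$. Since $3n/2\le2s$, we have $\nu\le Q[s]$. The dilation changes (15) and (17) by at most $C\varepsilon\sqrt L$, and it preserves (16) after doubling the constant. Symmetrization changes nothing, because all the integrands are even. Thus Definition 4 holds with an absolute constant $K$. $\square$
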